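# Aggregate overhaul planning with few rotable types: strong NP-hardness and an exact overtime threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Arts and Flapper (2015) proved that aggregate overhaul and supply chain planning for rotables is strongly NP-hard, using an unbounded number of rotable types with different labor requirements. We prove that even the existence of a plan is strongly NP-complete for a *single* type. This holds with unit lead time, twelve-month years, a constant yearly workforce, and month-dependent bounds on labor hours within 10 % of the average. We then consider a prescribed, possibly time-varying workforce, equal labor requirements and unit lead times. In this setting, cost minimization is polynomial for one type and strongly NP-hard for two. Feasibility is polynomial for two types and strongly NP-complete for three, and also for four types with constant capacity. For every fixed number $k\ge2$ of types, the optimal cost can be matched in polynomial time if $k-1$ extra overhauls per period are allowed, but not if only $k-2$ are allowed, unless P = NP.

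**Keywords** Maintenance · Aggregate planning · Rotables · NP-hard · Resource augmentation

## 1 Introduction

Trains and aircraft are kept in service by exchanging worn modules for overhauled ones. Such modules are called *rotables*. A rotable may stay in the field for at most its *maximum inter-overhaul time* (MIOT). It can only be replaced when a spare is ready, and spares come from a workshop with limited labor. Arts and Flapper (2015) formulated the resulting *aggregate rotable overhaul and supply chain planning* (AROSCP) problem and proved that it is strongly NP-hard.

Their proof turns each item of a bin packing instance into its own rotable type. The item size becomes the labor requirement, and each type is overhauled once. In their case study, however, all types need the same amount of labor, there are few types compared to the number of rotables, and overhauls recur. Their proof therefore leaves open whether instances with few types or equal labor requirements can be solved efficiently.

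In this paper, we show that recurrence is itself a source of hardness. Suppose that a bogie is replaced a month early. The deadline of its successor then moves forward by a month, and so does every later deadline in that chain. The installed base thus remembers earlier decisions, and later capacity constraints can test them. With this mechanism, one type suffices for hardness when labor can be moved between months within month-dependent bounds. For a prescribed workforce, equal labor requirements and unit lead times, we determine how many types are needed for hardness and how much overtime removes it.

Sect. 2 discusses earlier work. Sect. 3 gives the model and the hardness results, whose proofs are in the appendices. Sect. 4 gives the matching algorithms, and Sect. 5 concludes.

## 2 Literature review and contribution

We discuss rotable planning in Sect. 2.1 and related complexity results in Sect. 2.2. Sect. 2.3 states what is new.

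### 2.1 Overhaul planning for rotables

Joo (2009) schedules overhauls of one rotable type against given deadlines. Erkoc and Ertogral (2016) study exchange scheduling with limited rotable inventory and processing capacity, and Ertogral and Öztürk (2019) combine such scheduling with workforce planning. In the model of Arts and Flapper (2015), each replacement creates a new deadline. Their Proposition 2 is the strongest complexity result for AROSCP that we know of.

### 2.2 Recurring tasks and interval constraints

In pinwheel scheduling, each task must recur within its own maximum gap. The problem is NP-hard (Kleinberg and Mishra 2026) and in fact PSPACE-complete (Fotakis et al. 2026). The latter proof also stores bits in the timing of recurring jobs, and uses extra jobs to imitate a capacity calendar. The finite version with two visits per task is strongly NP-complete (Kanellopoulos et al. 2026a). These reductions use an unbounded number of distinct gaps. With a constant number, the two-visit problem has a randomized polynomial algorithm (Kanellopoulos et al. 2026b).

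Interval constrained coloring is polynomial for two colors (Althaus et al. 2008a) and NP-complete for three (Byrka et al. 2010). Its relaxation can be rounded with error one (Althaus et al. 2008b). Some of our results follow the same pattern. In that problem, however, the intervals and their requirements are arbitrary, whereas a rotable type supplies only one MIOT and its initial deadlines.

We borrow several techniques. Appendix B uses a variant of the $k$-prover system of Feige (1998). The Chinese remainder theorem is a standard tool in hardness proofs for periodic scheduling (e.g., Jacobs and Longo 2014). Sect. 4 uses the rounding of cumulative quantities (Bartholdi et al. 1980; Bertsimas et al. 1999) and the unit-slot rounding of Shmoys and Tardos (1993).

### 2.3 Contribution

(a) We reduce the number of types needed for strong NP-hardness from unbounded to one, already for feasibility. The proof uses month-dependent labor bounds.

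(b) For a prescribed workforce, equal labor requirements and unit lead times, we classify cost minimization and feasibility for every fixed number of types (Table 1).

(c) In that setting, we show that $k-1$ overhauls per period is exactly the overtime needed to match the optimal cost in polynomial time, unless P = NP. One extra spare per type removes the need for overtime.

(d) We show that feasibility is strongly NP-complete for four types even when labor requirements are equal and capacity is constant.

**Table 1** Prescribed workforce, equal labor requirements, unit lead times and fixed $k$. The last column assumes P ≠ NP

| Types $k$ | Feasibility | Cost minimization | Overtime needed |
|---|---|---|---|
| 1 | polynomial | polynomial | 0 |
| 2 | polynomial | strongly NP-hard | 1 |
| $\ge3$ | strongly NP-complete | strongly NP-hard | $k-1$ |

## 3 Model

We restate AROSCP in cumulative variables. There is a set $I$ of $k$ rotable types. The periods $T=\{1,\dots,|T|\}$ are listed explicitly and are partitioned into consecutive aggregated periods $T_y$, which we call years. Type $i$ is active in periods $a_i,\dots,p_i$. It has MIOT $q_i$, lead time $L_i$ and labor requirement $r_i>0$.

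### 3.1 Supply chain and deadlines

Let $x_{i,t}$ and $n_{i,t}$ be the numbers of replacements and overhaul releases in period $t$. They are nonnegative integers and are zero when type $i$ is inactive. Let $X_{i,t}$ and $N_{i,t}$ be their sums up to period $t$, so that $X_{i,t}=N_{i,t}=0$ for $t<a_i$.

Initially, $S_i$ spares are ready and $H_i$ await overhaul. The integer $S_i$ is given if $a_i=1$ and is a decision if $a_i>1$. The given number $P_{i,t}$ counts overhauls released before $a_i$ and completed by $t$.

For $a_i\le t<a_i+q_i$, a given number $D^{\rm d}_{i,t}$ of replacements is due in period $t$. We call this sequence the *deadline pattern*. A given number $U_i^{\rm d}$ of replacements has been made in advance. Put
$$E_{i,t}=\sum_{s=a_i}^{\min\{t,\,a_i+q_i-1\}}D^{\rm d}_{i,s}-U^{\rm d}_i .$$
For $a_i\le t\le p_i$, the constraints are
$$N_{i,t}\le H_i+X_{i,t},\tag{1}$$
$$X_{i,t}\le S_i+P_{i,t}+N_{i,t-L_i},\tag{2}$$
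$$X_{i,t}\ge X_{i,t-q_i}+E_{i,t}.\tag{3}$$
These are constraints (7), (8) and (10) of Arts and Flapper (2015), after substituting their balance equations and their (9). A solution of (1)–(3) is called a *schedule*.

### 3.2 Workforce and costs

The labor hours $w_t$ per period and $W_y$ per year are real variables that satisfy
$$\sum_i r_in_{i,t}\le w_t,\tag{4}$$
$$W_y=\sum_{t\in T_y}w_t,\qquad \delta^l_t\frac{W_y}{|T_y|}\le w_t\le\delta^u_t\frac{W_y}{|T_y|}\ \ (t\in T_y),\qquad \Delta^l_yW_y\le W_{y+1}\le\Delta^u_yW_y,\tag{5}$$
with $W_1$ given. A *plan* is a schedule together with labor hours satisfying (4) and (5). AROSCP asks for a plan that minimizes
$$\sum_y c^W_yW_y+\sum_{i:a_i>1}c^a_iS_i+\sum_{i,t}\left(c^m_{i,t}n_{i,t}+c^r_{i,t}x_{i,t}\right).$$
The labor, acquisition, material and replacement cost coefficients are nonnegative.

We call an instance *rigid* if all $r_i$ equal some $r$ and (5) prescribes every $w_t$. Any positive sequence $w_t$ can be prescribed by using one aggregated period and setting $\delta^l_t=\delta^u_t$. In a rigid instance, labor cost is constant and (4) becomes
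$$\sum_i n_{i,t}\le C_t:=\lfloor w_t/r\rfloor .$$
The *overtime* of a schedule is $\max_t(\sum_i n_{i,t}-C_t)^+$. It is not charged in the objective.

### 3.3 Early replacements

Define $\Lambda_{i,t}=0$ for $t<a_i$ and $\Lambda_{i,t}=\Lambda_{i,t-q_i}+E_{i,t}$ for $a_i\le t\le p_i$. If $U^{\rm d}_i=0$, these are the partial sums of the periodically repeated deadline pattern. With $Z_{i,t}=X_{i,t}-\Lambda_{i,t}$, the constraints (3) are equivalent to
$$Z_{i,t}\ge Z_{i,t-q_i}\ge0 .\tag{6}$$
This is the memory described in Sect. 1.

For unit lead times, the replacements can be eliminated. Consider one type with $a=L=1$ and drop its index. Then $P_t$ is constant, and we include it in $S$. Let $M=E_p$, so that $\Lambda_{s+jq}=\Lambda_s+jM$ whenever $s,j\ge0$ and $s+jq\le p$.

**Proposition 1** *For such a type, nonnegative integers $n_1,\dots,n_p$ are the releases of some schedule if and only if*
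$$S+N_{t-1}\ge\Lambda_t\qquad(1\le t\le p),\tag{7}$$
$$S+H+N_{s+jq-1}-N_s\ge jM\qquad(s\ge1,\ j\ge0,\ s+jq\le p).\tag{8}$$
*These conditions imply $n_t\le S+H$. They remain true when any $n_t$ is raised to an integer at most $S+H$.*

*Proof* Condition (7) follows from (2) and (6). Condition (8) follows from
$$S+N_{s+jq-1}\ge X_{s+jq}\ge X_s+jM\ge N_s-H+jM .$$

Conversely, put
$$X_t=\min\{S+N_{t+jq-1}-jM:\ j\ge0,\ t+jq\le p\}.$$
The term $j=0$ gives (2), and (8) gives (1). Moreover, $Z_t=\min_j(S+N_{t+jq-1}-\Lambda_{t+jq})$, so (7) gives (6). The sequence $X$ is nondecreasing, because increasing $t$ neither decreases a term of the minimum nor adds an index. Finally, $X_1\ge0$, because $S+N_{jq}\ge jM$ by (7).

For $j=0$, condition (8) says that $n_s\le S+H$. All other conditions are lower bounds on sums of releases, which proves the last claim. □

### 3.4 Computational complexity

The next two propositions are our main results.

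**Proposition 2** *Deciding whether an instance of AROSCP has a plan is strongly NP-complete in each of the following cases, even if $a_i=L_i=1$ for all $i$:*

(a) *There is one type, every year has 12 periods, $\Delta^l_y=\Delta^u_y=1$, and the period-dependent labor bounds satisfy $0.9\le\delta^l_t\le\delta^u_t\le1.1$.*

(b) *There are three types, the instance is rigid, and $C_t\in\{1,2\}$ for all $t$.*

(c) *There are four types, the instance is rigid, and $C_t=3$ for all $t$.*

**Proposition 3** *Fix $k\ge2$. Consider rigid instances with $k$ types, $a_i=L_i=r_i=S_i=1$, $H_i=0$ and $C_t\in\{1,k\}$. Let the only costs be replacement costs that are equal across types and nonincreasing in time. Given such an instance and an integer $\kappa$, it is strongly NP-hard to distinguish between the following cases:*

(i) *Some plan costs at most $\kappa$.*

(ii) *Every schedule of cost at most $\kappa$ releases $k$ overhauls in some period with $C_t=1$.*

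Unless P = NP, no polynomial algorithm can therefore match the optimal cost with overtime at most $k-2$. The same holds if all capacities are instead multiplied by a factor below $k$.

Membership in NP in Proposition 2 is standard, since (1)–(5) is a mixed integer linear system. Appendix A proves the hardness in Proposition 2(a). Appendix B proves Proposition 3, and Appendix C derives Proposition 2(b) and (c) from the same construction. In all reductions, $a_i=L_i=1$ and $P_{i,t}=U^{\rm d}_i=0$. Also $p_i=|T|$ unless stated otherwise.

## 4 Matching algorithms

### 4.1 Overtime or an extra spare

**Proposition 4** *Consider rigid instances in which the number of types with $a_i>1$ is bounded by a constant, as it is when $k$ is fixed. In polynomial time, one can either establish that no plan exists or find both of the following:*

(a) *a schedule with overtime at most $k-1$;*

(b) *a schedule without overtime that uses one extra ready spare of each type, free of charge.*

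*Neither schedule costs more than any plan. In particular, rigid instances with one type can be solved to optimality in polynomial time.*

*Proof* Write (4) as $\sum_in_{i,t}\le C_t$, and let $x$ and $n$ be real while the $S_i$ stay integer. Mixed integer programs with a bounded number of integer variables are solvable in polynomial time (Lenstra 1983). If this relaxation is infeasible, there is no plan. Otherwise, take an optimal solution.

For $\theta_i\in[0,1)$, put
$$X'_{i,t}=\lfloor X_{i,t}+\theta_i\rfloor,\qquad N'_{i,t}=\lfloor N_{i,t}+\theta_i\rfloor .$$
Each of (1)–(3), and each nonnegativity constraint, bounds a difference of two cumulative quantities of one type by an integer. Hence $(X',N')$ is a schedule. If $\theta_i$ is uniformly distributed, then $X'$ and $N'$ have expectations $X$ and $N$. There are at most $2|T|+1$ different roundings per type, so we can enumerate them.

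For (a), choose the cheapest rounding for each type. The cost does not increase. Since $n'_{i,t}<n_{i,t}+1$, we have $\sum_in'_{i,t}\le C_t+k-1$.

For (b), choose the rounding with the lowest replacement cost. For $j=2,\dots,N'_{i,p_i}$, create a job $(i,j)$. Assign it fractionally to each period $t$, in an amount equal to the length of
$$[j-1,j]\cap[N_{i,t-1}+\theta_i,\ N_{i,t}+\theta_i].$$
Every job is fully assigned, and type $i$ puts at most $n_{i,t}$ in period $t$. By integrality of the transportation problem, there is an integral assignment within the same support that respects the $C_t$ and has no greater material cost. At most $|T|$ jobs per type are split, and the others can be assigned in bulk, so this takes polynomial time.

Let $N''_{i,t}$ count the jobs of type $i$ assigned to periods up to $t$. These include all jobs with $j\le N'_{i,t}$ and none with $j>N'_{i,t}+1$. Thus $N'_{i,t}-1\le N''_{i,t}\le N'_{i,t}$. It follows that $(X',N'')$ satisfies (1)–(3) with $S_i+1$ in place of $S_i$. □

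### 4.2 Feasibility for two types

**Proposition 5** *For rigid instances with two types and unit lead times, the existence of a plan can be decided in polynomial time.*

*Proof* A type with $a_i>1$ can buy enough spares to need no overhauls, and so it can be ignored. By Proposition 4, we may therefore assume that $a_1=a_2=1$. As in Sect. 3.3, include $P_{i,t}$ in $S_i$. Let $\sigma_{i,t}=S_i+H_i$ for $t\le p_i$, and $\sigma_{i,t}=0$ otherwise.

By Proposition 1, the releases of any plan can be raised until
$$n_{1,t}+n_{2,t}=\min\{C_t,\ \sigma_{1,t}+\sigma_{2,t}\}\quad\text{for all }t.$$
Then $N_{2,t}$ is a known integer minus $N_{1,t}$. For both types, the conditions (7), (8) and $0\le n_{i,t}\le\sigma_{i,t}$ become integer bounds on differences $N_{1,t}-N_{1,s}$, where $N_{1,0}=0$. The Bellman–Ford algorithm decides whether this system has an integer solution. □

## 5 Conclusion

Strong NP-hardness of AROSCP requires neither many rotable types nor different labor requirements. Recurring deadlines make it hard for one type under month-dependent labor bounds, and for four types under constant capacity. For rigid instances with a fixed number $k$ of types, matching the optimal cost efficiently takes exactly $k-1$ overhauls of overtime in the worst case, unless P = NP. One extra spare per type can take the place of all this overtime.

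Our reductions let the horizon and the MIOTs grow with the instance. We have not settled feasibility for one type with time-independent labor bounds, for rigid instances with two types and longer lead times, or for rigid instances with three types and constant capacity.

## Appendix A: Proof of Proposition 2(a)

The idea is to store one bit in the timing of a replacement. By (6), the bit can rise but not fall from one MIOT to the next. In each year, ten labor hours must be saved, and this is possible only if three stored bits satisfy a clause.

### A.1 An intermediate problem

A *program* on cells $1,\dots,m$ is a list of $K$ steps. Each step is idle, *erases* one cell, or *tests* a clause whose variables belong to three consecutive cells. A *run* is a sequence $z^1,\dots,z^K\in\{0,1\}^m$ such that

- $z^h$ satisfies the clause tested in step $h$, if there is one;
- for $h\ge2$, we have $z^h_j\ge z^{h-1}_j$ unless step $h$ erases cell $j$.

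**Claim A** *It is NP-hard to decide whether a program has a run.*

*Proof* De Berg and Khosravi (2012) prove that satisfiability is NP-complete for the following formulas. Each clause has at most three literals, which are all positive or all negative. The formula comes with a crossing-free drawing in which the variables are disjoint segments of the horizontal axis. Clauses are horizontal segments joined to their variables by vertical *legs*. Positive clauses lie above the axis and negative clauses below it.

Duplicate legs, side by side, so that every clause has three. Assign the cells $2,4,6,\dots$ to the legs, treating the variables from left to right. Within a variable, take the positive legs first and then the negative legs, each in the order of the drawing. Suppose that a clause has legs $\alpha<\beta<\gamma$. Since the drawing has no crossings, any other leg of the same sign between $\alpha$ and $\gamma$ belongs to a clause closer to the axis.

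To *copy* from cell $j$ to cell $j'$, walk from $j$ to $j'$. On each move from a cell $s$ to its neighbor $s'$, erase $s'$ and then test $\neg z_s\vee z_{s'}$. If $j$ holds 1 before the copy, then $j'$ holds 1 after it.

The program has three phases.

1. Treat the positive clauses by decreasing distance from the axis. For legs $\alpha<\beta<\gamma$, erase $\beta-1,\beta,\beta+1$ and test $z_{\beta-1}\vee z_\beta\vee z_{\beta+1}$. Then copy from $\beta-1$ to $\alpha$ and from $\beta+1$ to $\gamma$.
2. For each variable, visit the cells $s$ from its first leg to its last. Erase $s$ unless it is a positive leg. Then, unless $s$ is the first of these cells, test $\neg z_{s-1}\vee z_s$.
3. Treat the negative clauses by increasing distance from the axis. Copy from $\alpha$ to $\beta-1$ and from $\gamma$ to $\beta+1$. Then test $\neg z_{\beta-1}\vee\neg z_\beta\vee\neg z_{\beta+1}$.

Phase 1 never erases a leg of a clause treated earlier. Phase 3 never erases a leg of the current clause or of a clause treated later.

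Given a satisfying assignment, change a cell only when it is erased, and give it the value of the variable being transported. In phase 1, the cells $\beta-1,\beta,\beta+1$ receive the values of the variables of $\alpha,\beta,\gamma$. This is a run.

Given a run, call a variable true if one of its positive legs holds 1 after phase 1. Every positive clause is then satisfied. After phase 2, all negative legs of true variables hold 1. The tests of phase 3 therefore show that every negative clause contains a false variable. □

### A.2 Construction

Take a program and add unused cells until $m\equiv1\pmod 3$. Associate step $h$ and cell $j$ with *frame* number $(h-1)m+j$, where a frame consists of four consecutive periods. A year consists of three frames. The cells $j,j+1,j+2$ of step $h$ form a year exactly when $h+j\equiv2\pmod3$.

Insert at most two idle steps before each test, so that its three cells form a year. Append at least three idle steps, so that the total number $K$ of steps is divisible by 3. This does not affect the existence of a run. The horizon has $4mK$ periods.

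Set $\rho=20(K+1)$, $S=21(K+1)$, $H=0$, $r=4$ and $q=4m$. The deadline pattern is $(\rho,S,\rho,S)$ in each frame.

Let $e_{h,j}\le K$ count the erasures of cell $j$ in steps $1,\dots,h$. For the four periods of the corresponding frame, define
$$(b_t)=(\rho+e_{h,j}+1,\ S,\ \rho-e_{h,j},\ S).$$
All $b_t$ are at most $S$. Next, define numbers $\pi_t$:

- In even periods, $\pi_t=0$.
- In a year without a test, $\pi_t=4$ in all odd periods.
- In a year with a test, $\pi_t=4$ in the first period of cell $j$ if the clause contains $\neg z_j$, and in its third period if the clause contains $z_j$. The other odd periods have $\pi_t=3$.

Fix $W_y=W:=24(\rho+S)+2$ for all years. Choose $\delta^l_t=12(4b_t-\pi_t)/W$ and $\delta^u_t=48b_t/W$. The $b_t$ of a year sum to $6(\rho+S)+3$, so (5) becomes
$$0\le4b_t-w_t\le\pi_t,\qquad\sum_{t\in T_y}(4b_t-w_t)=10.\tag{9}$$

The bounds on $w_t$ lie between $76(K+1)$ and $84(K+1)$, while $W/12=82(K+1)+1/6$. Hence $0.9\le\delta^l_t\le\delta^u_t\le1.1$. All numerators and denominators are polynomially bounded.

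### A.3 Correctness

Suppose that there is a run. In the frame of $(h,j)$, write $v=e_{h,j}+z^h_j$ and set
$$x=n=(\rho+v,\ S,\ \rho-v,\ S).$$
Since $x_t=n_t\le S$, constraints (1) and (2) hold. The values of $Z$ in this frame are $(v,v,0,0)$. For fixed $j$, the number $v$ is nondecreasing in $h$, so (6) holds.

Each frame has one period with $n_t=b_t-1$: the first if $z^h_j=0$, and the third if $z^h_j=1$. In all other periods, $n_t=b_t$. Each year thus has three periods with $n_t=b_t-1$. At least one of them has $\pi_t=4$, because any tested clause is satisfied. Saving 4, 3 and 3 hours in these periods satisfies (9) and (4), so we have a plan.

Conversely, take a plan. By Proposition 1, we may assume that $n_t=\lfloor w_t/4\rfloor$ for all $t$. Call $t$ *reduced* if $w_t<4b_t$. Then $n_t=b_t-1$ in reduced periods and $n_t=b_t$ otherwise. For even $t$, we have $n_t=S$, so
$$X_t\le S+N_{t-1}=N_t\le X_t.$$
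Hence $Z_t=N_t-\Lambda_t$ for even $t$.

By (9), each year has at least three reduced periods. Its releases therefore total at most $6(\rho+S)$, which is the yearly increase of $\Lambda$. Since $Z\ge0$, induction gives $Z=0$ at the end of every year. Each cell ends a year in one of the last three steps. By (6), $Z=0$ at the end of every frame of the steps $h\le K-3$.

Each of these frames thus has exactly one reduced period. Put $z^h_j=0$ if it is the first period, and $z^h_j=1$ if it is the third. In the second period of the frame, $Z=e_{h,j}+z^h_j$. By (6), $z^h_j\ge z^{h-1}_j$ unless step $h$ erases $j$.

In a year with a test, three reduced periods save ten hours, so one of them has $\pi_t=4$. The corresponding literal is true. Keeping $z$ constant during the last three steps, which are idle, gives a run. □

## Appendix B: Proof of Proposition 3

Here each type stores a table of answers to questions. The types cycle through their tables with coprime cycle lengths, so every combination of entries meets in the workshop. The cost bound forces all tables to stay unchanged long enough for this to happen.

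### B.1 Questions and answers

We use the following consequence of the PCP theorem (Arora and Safra 1998; Arora et al. 1998) and parallel repetition (Raz 1998). For every $\varepsilon>0$, there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. We are given a bipartite graph on $V=V_1\cup V_2$ with edge set $\mathcal E\subseteq V_1\times V_2$, and a relation $\Pi_e\subseteq\Sigma^2$ for each edge. A labeling $V\to\Sigma$ satisfies $e$ if the labels of its ends form a pair in $\Pi_e$. We must distinguish *yes-instances*, where some labeling satisfies all edges, from *no-instances*, where every labeling satisfies at most a fraction $\varepsilon$ of them. We take $\varepsilon=1/k^2$.

Let $I=\{1,\dots,k\}$. A *question* for type $i$ is a map $Q:I\setminus\{i\}\to V$, and an *answer* is a map $A:I\setminus\{i\}\to\Sigma$. Each type has $m=|V|^{k-1}$ questions and $d=|\Sigma|^{k-1}$ answers. A *strategy* selects one pair $(Q,A)$ for every type and every question $Q$.

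A tuple $(Q_i,A_i)_{i\in I}$ is *bad* if, for all $i<j$,
$$e=(Q_i(j),Q_j(i))\in\mathcal E\quad\text{and}\quad(A_i(j),A_j(i))\notin\Pi_e .$$

**Claim B1** *In a yes-instance, some strategy selects at most one entry of every bad tuple. In a no-instance, every strategy selects all entries of some bad tuple.*

*Proof* In a yes-instance, answer according to a labeling that satisfies all edges. Two selected entries of a bad tuple would then satisfy their common edge, a contradiction.

In a no-instance, fix a strategy. For all $i<j$, independently draw a uniform edge and use it as $(Q_i(j),Q_j(i))$. Let $A_i$ be the selected answer to $Q_i$.

Condition on all edges except that of one pair $i<j$. Then $A_i(j)$ depends only on the end of this edge in $V_1$, and $A_j(i)$ only on its end in $V_2$. Together they define a labeling, so the edge is satisfied with probability at most $\varepsilon$. As $\binom k2\varepsilon<1$, some outcome is a bad tuple. □

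### B.2 Construction

Let $g_i=1+i\,k!\,md$ and $G=\prod_ig_i$. The $g_i$ are pairwise coprime. Indeed, a common prime divisor of $g_i$ and $g_j$ does not divide $k!\,md$. It must then divide $j-i$, and hence $k!$, a contradiction.

Divide time into frames of four periods, numbered from 0. A *round* consists of $G$ frames, and the horizon consists of $R=16kG^2+2$ rounds. Set $q_i=4g_i$, $r_i=S_i=1$ and $H_i=0$.

The *position* of frame $f$ for type $i$ is $f\bmod g_i$. Partition the positions into *groups* of consecutive positions. The first $m$ groups correspond to the questions, and each has one position for each of the $d$ answers. The remaining positions form one last group.

A frame is *critical* if its $k$ positions represent a bad tuple. Set $C_t=1$ in the third period of each critical frame, and $C_t=k$ in all other periods.

A *regular* schedule is given by selecting one position from every group of every type. It has $x_{i,t}=n_{i,t}=1$ in periods 1, 2 and 4 of every frame. In period 3, both equal 1 if the position of the frame is selected, and 0 otherwise.

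As the deadline pattern, take the first $q_i$ values of $x_{i,t}$ obtained by selecting the last position of every group. In any regular schedule, $Z_i$ is then nonnegative, periodic with period $q_i$, and zero at the end of every group. Hence regular schedules satisfy (1), (2) and (6).

A *checkpoint* is a period at whose end a group ends for every type. In particular, the last period of each round is a checkpoint. A schedule is *tight* if $Z_{i,t}=0$ for all $i$ and all checkpoints $t$.

Let $c^r_{i,t}$ be the number of checkpoints $s\ge t$, and set all other costs to zero. A schedule then costs $\sum_i\sum_sX_{i,s}$, where $s$ ranges over the checkpoints. Put $\kappa=\sum_i\sum_s\Lambda_{i,s}$. By (6), a schedule costs at most $\kappa$ if and only if it is tight.

For fixed $k$, the horizon and all numbers are polynomially bounded.

### B.3 Correctness

In a yes-instance, take the strategy of Claim B1 and select any position in each last group. The resulting regular schedule is tight. It releases at most one overhaul in the third period of each critical frame, so it is a plan. This is case (i). The next claim shows that no-instances give case (ii).

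**Claim B2** *In a no-instance, every tight schedule releases an overhaul of every type in the third period of some critical frame.*

*Proof* We have $Z_{i,t}=0$ at the end of each round. Since $X_i$ is nondecreasing and $\Lambda_i$ grows by at most one per period, $Z_{i,t}\le4G$ for all $t$.

By (6), there are therefore at most $4G$ strict increases $Z_{i,t}>Z_{i,t-q_i}$ in each residue class modulo $q_i$. Over all types, there are at most $\sum_i4Gq_i\le16kG^2$. Some round other than the last thus contains none. Fix this round. Within it, $x_{i,t}$ depends only on $t\bmod q_i$.

Suppose that a group of type $i$ ends in a period $t$ before the last round. By the Chinese remainder theorem, the last round has a frame with the same position for type $i$ and with position $g_j-1$ for all $j\ne i$. This frame ends in a checkpoint $s>t$ with $s\equiv t\pmod{q_i}$. By (6), $Z_{i,t}=0$.

In the fixed round, each passage through a group of $h$ positions therefore contains exactly $3h+1$ replacements of type $i$. Constraints (1) and (2) imply $x_{i,t}\le1$. Hence some position of the group has a replacement in all four periods. In the third period $t$ of any frame of the round with this position,
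$$N_{i,t}\ge X_{i,t+1}-1=X_{i,t-1}+1\ge N_{i,t-1}+1 .$$
So $n_{i,t}\ge1$, and equality holds by Proposition 1.

Choosing one such position for each question of each type defines a strategy. By Claim B1, it selects all entries of some bad tuple. By the Chinese remainder theorem, the fixed round contains a frame with these $k$ positions. This frame is critical, and every type releases an overhaul in its third period. □

## Appendix C: Proof of Proposition 2(b) and (c)

We modify the instance of Appendix B for $k=2$. One added type replaces the cost bound by claiming all remaining capacity. In part (c), another added type imitates the drops in capacity.

### C.1 Replacing costs by deadlines

Consider a rigid instance with $a_i=L_i=r_i=1$ and $P_{i,t}=0$, and a set $\Gamma$ of periods. Extend $\Lambda_{i,t}$ as a constant beyond $p_i$. By (2) and (6), every schedule satisfies
$$N_{i,t-1}\ge X_{i,t}-S_i\ge\Lambda_{i,t}-S_i\qquad(t\in T).\tag{10}$$
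Call a plan *exact* if both inequalities are equalities for all $i$ and all $t\in\Gamma$. An exact plan has $Z_{i,t}=0$ on $\Gamma$.

**Claim C** *One can add a single type so that the enlarged instance has a plan if and only if the original instance has an exact plan.*

*Proof* For $t\in\Gamma$, put
$$\Phi_t=\sum_{s<t}C_s-\sum_{i\in I}(\Lambda_{i,t}-S_i).$$
Add a type 0 with $r_0=1$, $q_0=|T|$, $S_0=0$ and $H_0=\sum_tC_t$. Choose its deadline pattern so that
$$E_{0,t}=\max\bigl(\{0\}\cup\{\Phi_s:s\in\Gamma,\ s\le t\}\bigr).$$
This is possible because the right-hand side is nonnegative and nondecreasing.

In a plan for the enlarged instance, $N_{0,t-1}\ge X_{0,t}\ge\Phi_t$ for $t\in\Gamma$. Summing the capacity constraints gives
$$\sum_{i\in I}N_{i,t-1}\le\sum_{i\in I}(\Lambda_{i,t}-S_i).$$
This forces equality in (10).

Conversely, extend an exact plan by $n_{0,t}=C_t-\sum_{i\in I}n_{i,t}$ and $X_{0,t}=N_{0,t-1}$. Constraints (1), (2) and (4) hold. The sequence $X_0$ is nonnegative and nondecreasing, and it equals $\Phi_t$ on $\Gamma$. So (3) holds as well. □

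### C.2 Three types

Take the instance of Appendix B with $k=2$, and let $\Gamma$ be its set of checkpoints. In a yes-instance, the regular plan is exact, because it is tight and has $x_{i,t}=n_{i,t}=1$ at every checkpoint. In a no-instance, an exact plan would be tight and would violate capacity by Claim B2. Claim C now proves part (b). □

### C.3 Four types and constant capacity

Start from the same two-type instance. Append one round, keeping $p_1=p_2=4GR$, and set $C_t=3$ in every period. Critical frames are defined as before, so they repeat in every round.

Add a type 3 that is active throughout, with $r_3=1$, $q_3=4G$, $S_3=0$ and $H_3=2$. Its deadline pattern is $(0,0,2,2)$ in critical frames and zero elsewhere. Let $\Gamma$ consist of the original checkpoints and all periods of the appended round.

In a yes-instance, use the regular plan for types 1 and 2, but omit their releases in period $4GR$. Put $X_3=\Lambda_3$. Type 3 releases overhauls only in critical frames, with quantities $(1,1,2,0)$ in the first $R$ rounds and $(0,2,2,0)$ in the appended round.

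Both release patterns satisfy (1) and (2), and no period has more than three releases in total. We have $N_{3,t-1}=\Lambda_{3,t}$ in the last period of every frame and in every period of the appended round. For $i=1,2$, we have $N_{i,t-1}=\Lambda_{i,t}-1$ on $\Gamma$. The plan is therefore exact.

Conversely, an exact plan has $Z_3=0$ throughout the appended round. By (6), $Z_3=0$ in all periods. In the third period $t$ of a critical frame, (1) and (2) then give
$$N_{3,t}\ge X_{3,t+1}=X_{3,t-1}+4\ge N_{3,t-1}+2 .$$
Types 1 and 2 together thus release at most one overhaul in that period. They also form a tight schedule for the instance of Appendix B. By Claim B2, this is impossible in a no-instance.

Claim C adds a fourth type and proves part (c). All numbers in both constructions are polynomially bounded. □
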